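# The Price of Ties in Active Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many demonstrations an agent must request when a state can have several optimal actions and the expert shows only one of them. Melo and Lopes (2013) bounded the sample complexity of generalized binary search when optimal actions are unique. They argued that seeking just one optimal action per state keeps the method insensitive to the number of actions. We determine how far such a guarantee can go. With $m$ hypotheses, about $k$ tied actions and extended teaching dimension $\tau$, returning an optimal policy with probability $1-\delta$ takes
$$\Theta\big(\tau\min\{k,1/\delta\}\log m\big)$$
queries in the worst case, for $\tau\ge3$ and $m\ge(k\tau)^3$. The lower bound holds for randomized learners, for a noise-free expert who follows a fixed policy, and for 1-neighborly classes with the best possible coherence. A projected form of generalized binary search attains it. The same algorithm is optimal at noise level $\theta/k$ for every fixed $0<\theta<1$, where $\log m$ becomes $\log(m/\delta)$. At noise level $1/k$, consistent learning can be impossible. Finally, we show that if a noise-free expert breaks ties uniformly at random, the product $k\log m$ drops to the sum $k+\log m$.

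## 1 Introduction

*Learning from demonstration* lets a user specify a task by showing what to do. In *inverse reinforcement learning* (IRL), the learner explains the demonstrated actions by a reward function (Ng and Russell, 2000). In *active* IRL it also chooses the states in which a demonstration is requested (Lopes et al., 2009).

Melo and Lopes (2013) analyzed active IRL by extending the generalized binary search (GBS) of Nowak (2011) to several classes. Their algorithm, GBS-IRL, comes with a query bound that is logarithmic in the number of candidate rewards. The bound assumes two geometric conditions and a unique optimal action in every state.

Optimal actions are often not unique, as those authors observe of their own experiments. To handle ties they introduce an *aggregated* noise model, which fixes only the total probability of an optimal answer. They also relax the goal to finding one optimal action per state. Their rate for this goal (their Corollary 3) has no explicit dependence on the number of actions, but it applies only while a sufficiently informative state remains available.

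In this paper we find the best unconditional guarantee for that model and that goal. The number of tied actions enters as a linear factor. Until that many rounds of binary search have been paid for, the worst-case error of every learner decays only as $1/t$ in the number $t$ of queries.

The rest of this section reviews earlier work and lists our contributions. Section 2 fixes the model. Section 3 presents the lower bound, the matching algorithm and two extensions. Section 4 concludes, and Appendix A contains the proofs.

### 1.1 Related Work

The geometric analysis of GBS is due to Nowak (2011). It was refined by Naghshvar et al. (2013) for noisy answers and by Mussmann and Liang (2018) under a weaker neighborliness condition. In these works a hypothesis assigns one label to each query.

For binary labels without ties, Moshkov (1982) and Hegedűs (1995) showed that $O(\tau\log m/\log(\tau+1))$ queries identify one of $m$ hypotheses, where $\tau$ is the extended teaching dimension. Hanneke (2006), Balcázar et al. (2007) and Guillory and Bilmes (2010) extended this style of analysis to an oracle that chooses among several valid answers. Our parameter $\tau$ is the instance of their notions that fits our goal, and Lemma 2(a) is their argument.

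Javdani et al. (2014) consider tests whose outcomes are determined by the hypothesis, and stop once a single decision suits all remaining hypotheses. They measure progress by counting small sets of hypotheses with no common decision. That potential, inserted in the analysis of Guillory and Bilmes, gives $O(\tau k\log m)$ queries in our noise-free setting. We regard this upper bound as essentially known. We know of no earlier matching lower bound, nor of an extension to the aggregated noise model.

Passive and online learning from one of several correct answers has been studied recently. Joshi et al. (2025), by a method related to that of Syed and Schapire (2007), obtain average error $O(\log m/t)$ from $t$ random demonstrations. Their bound does not depend on the number of actions or ties, which might suggest that the factor $k$ above is avoidable. Pour et al. (2026) characterize online mistake bounds, and Hanneke et al. (2026) characterize PAC learnability. The Helly-type fact behind our parameter $k$ appears in the latter work; see also Raman et al. (2024). In none of these models does the learner choose its inputs.

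Several tools come from elsewhere. The pigeonhole principle is a classical source of search problems with short certificates and deep decision trees (see Lovász et al., 1995). Hiding an answer behind an address that must first be computed resembles the cheat sheets of Aaronson et al. (2016). Our algorithm combines entropy projections (Herbster and Warmuth, 2001) with testing by betting (Shafer, 2021). Our impossibility result under high noise extends an indistinguishability argument used by Pour et al. (2026) and Hanneke et al. (2026).

### 1.2 Contributions

We prove the following.

- A *lower bound* in which the teaching dimension, the number of tied actions and $\log m$ multiply (Theorem 1). The geometric conditions of GBS-IRL do not remove it (Lemma 1).
- A *matching noise-tolerant algorithm*, which keeps the query rule of GBS-IRL and changes its update (Theorem 2).
- The *worst-case sample complexity* up to constant factors, with a threshold at noise level $1/k$ (Theorem 3).
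- A *separation between arbitrary and uniform tie-breaking* (Theorem 4).

## 2 Background and Notation

This section describes the learning problem and recalls the guarantee for GBS-IRL. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$.

### 2.1 Markov Decision Processes and Hypotheses

Consider a Markov decision process with a finite state space $\mathcal X$, a finite set $\mathcal A$ of at least two actions, known transitions and discount $\gamma<1$. A candidate reward defines a *hypothesis* $h$, which specifies the nonempty set $\mathcal A_h(x)$ of optimal actions in each state $x$. The learner knows a class $\mathcal H$ of $m$ hypotheses that contains the target $h^*$.

We say that $h$ *rejects* $a$ at $x$ if $a\notin\mathcal A_h(x)$. A policy $\pi:\mathcal X\to\mathcal A$ is *optimal for $h$* if $\pi(x)\in\mathcal A_h(x)$ for all $x$.

Every family of nonempty sets $\mathcal A_h(x)$ arises from a reward. Give reward 1 to the actions in $\mathcal A_h(x)$ and 0 to the others. Under any transitions the optimal value is $1/(1-\gamma)$ everywhere, so the optimal actions are exactly the rewarded ones. All classes constructed below are therefore IRL problems.

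### 2.2 Experts and Learners

The learner queries states adaptively, possibly at random and with repetitions, and receives one action per query. An expert has *noise level* $\alpha\in[0,1)$ if, conditionally on the past and on the queried state, $h^*$ rejects its answer with probability at most $\alpha$. Nothing else is assumed. This is the aggregated model, with the choice among optimal actions left to the expert.

The *sample complexity* $T(\mathcal H,\alpha,\delta)$ is the smallest query budget with which some learner returns a policy $\hat\pi$ that is optimal for $h^*$ with probability at least $1-\delta$. This must hold for every target and every expert of noise level $\alpha$.

### 2.3 Generalized Binary Search

Put $h(x,a)=1$ if $a\in\mathcal A_h(x)$ and $h(x,a)=-1$ otherwise. For a distribution $p$ on $\mathcal H$, let
$$W(p,x)=\max_a\sum_hp(h)h(x,a),\qquad D(p,x)=\min_a p\{h:a\notin\mathcal A_h(x)\}=\frac{1-W(p,x)}2 .$$
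The basic rule of GBS-IRL queries a state that minimizes $W(p,x)$, or equivalently maximizes $D(p,x)$.

Two states are *1-neighbors* if at most one hypothesis has different optimal sets at them. The class is *1-neighborly* if this relation connects $\mathcal X$. Its *coherence* is
$$c^*=\max_a\min_\mu\max_h\sum_x\mu(x)h(x,a)\in[-1,1],$$
where $\mu$ ranges over distributions on $\mathcal X$. For 1-neighborly classes without ties, Theorem 2 of Melo and Lopes bounds the probability of misidentifying $h^*$ after $t$ queries by
$$m\Big(1-\varepsilon\min\Big\{\frac{1-c^*}2,\frac14\Big\}\Big)^t,\tag{1}$$
where $\varepsilon>0$ depends only on the noise and its estimate. We use (1) only for comparison.

## 3 Active Learning with Multiple Optimal Actions

In this section we identify the parameters that govern learning with ties and give tight bounds in terms of them.

### 3.1 Preliminaries

A set $V\subseteq\mathcal H$ is *compatible* if one policy is optimal for all its members. In particular, the empty set is compatible. For a policy $f$ and a set $S$ of states, let
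$$V(f,S)=\{h\in\mathcal H: f(x)\in\mathcal A_h(x)\text{ for all }x\in S\}.$$

**Definition 1 (Extended teaching dimension).** $\tau(\mathcal H)=\max_f\min\{|S|:V(f,S)\text{ is compatible}\}$, where $f$ ranges over all policies.

Without ties this is the usual extended teaching dimension. It is a lower bound on the budget of every deterministic learner that always succeeds without noise. To see this, answer the learner's queries by $f$ until it stops or no hypothesis remains. We assume that $\mathcal H$ is not compatible, so that $\tau(\mathcal H)\ge1$.

**Definition 2 (Tie number).** $k(\mathcal H)=\min\{|\mathcal A|,\ 1+\max_{h,x}|\mathcal A_h(x)|\}$.

A class without ties has $k(\mathcal H)=2$. In general, *every incompatible set has an incompatible subset of size at most $k(\mathcal H)$*. Indeed, take a state at which the set has no common action, and choose one rejecting member for each action. Alternatively, choose any member and then one rejecting member for each of its optimal actions.

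Our first lemma shows that, with ties, the geometric conditions behind (1) can be met by any class at no cost.

**Lemma 1.** *Every class $\mathcal H$ can be extended to additional states, with the same actions and the same number of hypotheses, so that it becomes 1-neighborly with $c^*=-1$. The extension does not increase $\tau(\mathcal H)$ and does not decrease $T(\mathcal H,\alpha,\delta)$ for any $\alpha,\delta$.*

*Proof.* See Appendix A.1.

For example, take $m$ states and two actions, and let hypothesis $i$ require action 1 in state $i$ and action 0 elsewhere. Against a uniformly random target, $t$ queries succeed with probability at most $(t+1)/m$. After the extension, (1) would promise $O(\log m)$ queries. Hence the remark in Section 3.3 of Melo and Lopes that their earlier results carry over to ties cannot hold for all experts of the aggregated model.

The geometric conditions do have a consequence that remains meaningful with ties. Define the *risk* of a distribution $p$ as
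$$R(p)=\min_\pi p\{h:\pi\text{ is not optimal for }h\}.$$
For $s\ge1$, call $\mathcal H$ *$s$-splittable* if $\max_xD(p,x)\ge R(p)/s$ for every $p$.

**Lemma 2.** *(a) Every class is $\tau(\mathcal H)$-splittable. (b) A 1-neighborly class without ties and with $c^*<1$ is $s$-splittable for $s=\max\{2,\,2/(1-c^*)\}$.*

*Proof.* See Appendix A.2.

### 3.2 A Lower Bound for Active IRL

The hard class consists of $N$ *rooms*. Each room conceals one of $N-1$ labels, so two rooms must share a label. A shared label names an action that is optimal everywhere, and two demonstrations suffice to prove this. To see the label of a room, however, the learner must open a door protected by $d$ dials, each of which requires a binary search.

Fix integers $N\ge3$ and $d,L\ge1$, and let $n=d\,4^L$. The class $\mathcal H(N,d,L)$ has the following components.

- The actions are $a_1,\dots,a_{N-1}$ and $b_0,b_1,\dots,b_N$.
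- Room $i\in[N]$ has states $\mathrm{dial}(i,l,y)$ for $l\in[d]$ and $y\in[n-1]$, and states $\mathrm{door}(i,\sigma)$ for $\sigma\in[n]^d$.
- The hypotheses form the groups $U_i=\{u(i,l,v):l\in[d],v\in[n]\}$ for $i\in[N]$, and $Z_j=\{z(i,j):i\in[N]\}$ for $j\in[N-1]$.

The table lists the hypotheses that reject each action.

| Action | Rejected at $\mathrm{dial}(i,l,y)$ by | Rejected at $\mathrm{door}(i,\sigma)$ by |
|---|---|---|
| $a_j$ | $Z_j$ | $Z_j\setminus\{z(i,j)\}$ |
| $b_i$ | $\{u(i,l,v):v>y\}$ | $\{u(i,l',\sigma_{l'}):l'\in[d]\}$ |
| $b_0$ | $\{u(i,l,v):v\le y\}$ | $\{u(i,l',\sigma_{l'}):l'\in[d]\}$ |
| $b_{i'}$ with $i'\notin\{0,i\}$ | $U_{i'}$ | $U_{i'}$ |

No hypothesis rejects more than two actions in a state, so all optimal sets are nonempty.

**Theorem 1 (Lower bound).** *The class $\mathcal H(N,d,L)$ has $2N$ actions, at most $Nd^24^L+N^2$ hypotheses, and extended teaching dimension at most $2d+1$.*

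*For every randomized learner that makes at most $NdL/32$ queries, there are a target $h^*$, a policy $f$ optimal for $h^*$ and a state $x^*$ such that, when $f$ answers all queries,*
$$\mathbb P\big[\hat\pi(x^*)\notin\mathcal A_{h^*}(x^*)\big]>\frac1{8N}.$$
*A learner that never errs makes at least $NdL/128$ queries in expectation against some such $f$.*

*Proof.* See Appendix A.3.

The error occurs at one fixed state, so the bound also applies to the state-by-state criterion used by Melo and Lopes. For $d=1$ the class has polynomial size and three demonstrations always suffice to teach an optimal policy. Yet, with $L\approx\log N$, finding one takes $\Omega(|\mathcal A|\log m)$ queries.

### 3.3 Active IRL using Projected GBS

We now modify GBS-IRL to match Theorem 1. There are two changes.

First, the weights may concentrate on a compatible set of hypotheses while some light hypotheses remain unrefuted. We therefore project the weights, before each query, onto the distributions whose risk is still large.

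Second, a hypothesis that accepts many actions is seldom contradicted, so noise favors it over the target. We correct this by letting each hypothesis stake part of its weight on the answer being one that it accepts. The next lemma supplies stakes that lose weight overall, whatever the answer is.

**Lemma 3.** *Let $k=k(\mathcal H)$, $D(p,x)\ge\kappa>0$, $K=\min\{k,1/\kappa\}$ and $0\le\beta<1/K$. There is $\xi\in[0,1]^{\mathcal H}$ such that, for every action $a$,*
$$\sum_hp(h)\,\xi_h\big(\mathbb I[a\notin\mathcal A_h(x)]-\beta\big)\ \ge\ \frac{\kappa(1-\beta K)}2 .$$

*Proof.* See Appendix A.4.

Let $\mathcal H$ be $s$-splittable with tie number $k$, and let $0<\delta<1$. Set
$$\rho=\max\Big\{\frac1k,\frac\delta2\Big\},\qquad \kappa=\frac\rho s,\qquad K=\min\Big\{k,\frac1\kappa\Big\}=\min\Big\{k,\frac{2s}\delta\Big\},\qquad\theta=\alpha K .$$
Assuming $\theta<1$, set also
$$\beta=\frac{1+\theta}{2K},\qquad\eta=\frac{1-\theta}2,\qquad\lambda=\frac{\kappa(1-\theta)^2}8,\qquad T=\Big\lfloor\frac1\lambda\ln\frac{2m}\delta\Big\rfloor+1 .$$

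> **Algorithm 1: Projected GBS-IRL**
>
> 1. Let $w_0\equiv1$ and $\mathcal P=\{p:R(p)\ge\rho\}$. If $\mathcal P$ is empty, put $w_T=w_0$ and go to step 3.
> 2. For $t=0,\dots,T-1$:
>    - Let $p_t$ minimize $\sum_hp(h)\ln\big(p(h)/w_t(h)\big)$ over $p\in\mathcal P$.
>    - Choose $x$ minimizing $W(p_t,x)$, and take $\xi$ from Lemma 3 for $(p_t,x)$.
>    - Query $x$ and receive $a$.
>    - Set $w_{t+1}(h)=w_t(h)g_t(h)$, where $g_t(h)=1-\eta\,\xi_h\big(\mathbb I[a\notin\mathcal A_h(x)]-\beta\big)$.
> 3. Let $V=\{h:w_T(h)\ge\delta/2\}$.
> 4. Draw $\hat\pi$ from a distribution on policies that minimizes $\max_{h\in V}\mathbb P[\hat\pi\text{ is not optimal for }h]$. If $V$ is empty, return any policy.

**Theorem 2 (Sample complexity of projected GBS-IRL).** *If $\theta<1$, Algorithm 1 returns a policy optimal for $h^*$ with probability at least $1-\delta$, against every expert of noise level $\alpha$. It makes at most*
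$$1+\frac{8s\min\{k,2/\delta\}}{(1-\theta)^2}\,\ln\frac{2m}\delta$$
*queries. If $\alpha=0$ and $\delta\le2/k$, it never errs.*

*Proof.* See Appendix A.5.

Without ties $k=2$. For fixed $\alpha<1/2$, Lemma 2(b) and Theorem 2 then give the same order of queries as (1). With ties, Lemma 2(a) allows $s=\tau(\mathcal H)$, and the resulting bound is optimal.

To state this, let $T^*$ be the supremum of $T(\mathcal H,\alpha,\delta)$ over all classes with $|\mathcal H|\le m$, $k(\mathcal H)\le k$ and $\tau(\mathcal H)\le\tau$.

**Theorem 3 (Worst-case sample complexity).** *Let $k\ge2$, $\tau\ge3$ and $m\ge(k\tau)^3$ be integers, and let $0<\delta\le1/4$.*

1. *If $\alpha=0$, then $T^*=\Theta\big(\tau\min\{k,1/\delta\}\log m\big)$.*
2. *If $\alpha=\theta/k$ with $0<\theta<1$, then $T^*=\Theta\big(\tau\min\{k,1/\delta\}\log(m/\delta)\big)$.*
3. *If $\alpha\ge1/k$, then $T^*=\infty$ for $\delta\le\tau\alpha/(2+\tau\alpha)$, and $T^*=\Theta(\tau\delta^{-1}\log m)$ for $\delta\ge4\tau\alpha$.*

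*The constants are absolute in parts 1 and 3, and depend only on $\theta$ in part 2. All three statements remain true if the supremum is restricted to 1-neighborly classes with $c^*=-1$ and at most $k$ actions.*

*Proof.* See Appendix A.6.

For budgets $t$ between the orders $\tau\log m$ and $\tau k\log m$, the best error that can be guaranteed is thus of order $\tau\log m/t$, even without noise. An exponential rate is possible only beyond that range. Under noise $\theta/k$, its exponent is then of order $1/(\tau k)$.

### 3.4 Discussion and Extensions

We now examine the role of the expert's tie-breaking rule, and the computation that Algorithm 1 requires.

**Uniform Tie-Breaking:** The first noise model of Melo and Lopes gives equal probability to all optimal actions. In its noise-free case, each answer is a fresh uniform element of $\mathcal A_{h^*}(x)$. The tie number still matters for this expert, but it no longer multiplies $\log m$.

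**Theorem 4 (Uniform tie-breaking).** *Suppose that the expert is noise-free and breaks ties uniformly.*

*(a) Every class with parameters $m,k,\tau$ has a learner that never errs and makes at most $2\tau\ln m+8\tau k+1$ queries in expectation, for every target.*

*(b) For all $k,\tau\ge2$ there is a class with $k$ actions, $\tau(\mathcal H)\le\tau$ and $\ln m=O(\tau\ln k)$, on which every learner that never errs makes at least $\tau(k-1)(2k)^{-1/\tau}/(2e)$ queries in expectation.*

*Proof.* See Appendix A.7.

For $\tau=\lceil\log_2(2k)\rceil$, part (b) gives $\Omega(\tau k)$ queries although $\tau\log m=O(\log^3k)$. The term $\tau k$ in part (a) is therefore needed. By the last sentence of Theorem 1, an expert who follows a fixed policy can force $\Omega(\tau k\log m)$ queries under the same criterion.

**Computation:** The set $\mathcal P$ is defined by one constraint per policy. When $\delta\le2/k$, it can be replaced by the set $\mathcal P'$ of distributions $p=\sum_x\nu_x$, where the $\nu_x$ are nonnegative measures on $\mathcal H$ with
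$$\sum_x\min_a\nu_x\{h:a\notin\mathcal A_h(x)\}\ge1/k .$$
This is a convex compact subset of $\mathcal P$. It contains the uniform distribution on every incompatible set of size at most $k$. The proof of Theorem 2 uses nothing else about $\mathcal P$ in this regime. Each projection is then a convex program of size polynomial in $|\mathcal X|$, $|\mathcal A|$ and $m$. The stakes solve a linear program, and step 4 only picks a common action in each state.

## 4 Discussion

Asking for one optimal action per state does not make active IRL insensitive to the number of actions. When the expert may choose among optimal actions, the tie number multiplies the cost of binary search, and its reciprocal is the noise threshold for consistent learning. Neighborliness and coherence give no protection in this model. The query rule of GBS-IRL is nevertheless optimal in the worst case, once it is applied to projected weights with a suitable update.

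Our bounds concern policies that are optimal in every state. They do not conflict with the action-independent bounds of Joshi et al. (2025) for average error under a fixed state distribution. The hard class has polynomially many states for each fixed $\tau$, but their number is exponential in $\tau$. We have not determined the exact dependence on $1-\theta$ near the noise threshold, or the sample complexity of uniform tie-breaking with noise.

## A Proofs

### A.1 Proof of Lemma 1

For each action $a$, add a state $x_a$ in which every hypothesis accepts only $a$. Order the hypotheses. For each original or added state $x$ and each $j\in[m]$, add a copy $x^{(j)}$. In this copy the first $j$ hypotheses accept all actions, and the others behave as in $x$.

Consecutive states of $x,x^{(1)},\dots,x^{(m)}$ are 1-neighbors, and all the states $x^{(m)}$ have identical optimal sets. The extension is therefore 1-neighborly. For each $a$, a point mass on $x_b$ with $b\ne a$ gives the value $-1$ in the definition of coherence. Hence $c^*=-1$.

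An action accepted at $x$ is accepted at every copy of $x$, and $a$ is always accepted at $x_a$. Thus a set that is compatible on the original states is compatible on the extension, and $\tau$ does not increase.

Finally, a learner for the extension can be simulated on the original class. Answer a query to a copy of an original state by querying that state. Answer $a$ at $x_a$ and at its copies. Neither the noise level nor the number of queries increases. ∎

### A.2 Proof of Lemma 2

Let $D=\max_xD(p,x)$, and let $f(x)$ be an action attaining $D(p,x)$.

(a) Choose $S$ with $|S|\le\tau(\mathcal H)$ and $V(f,S)$ compatible. By a union bound, the complement of $V(f,S)$ has mass at most $|S|D$. Hence $R(p)\le\tau(\mathcal H)D$.

(b) Suppose first that $f\equiv a$. The definition of $c^*$ gives a $\mu$ with
$$\sum_x\mu(x)W(p,x)=\sum_hp(h)\sum_x\mu(x)h(x,a)\le c^*.$$
So $D\ge(1-c^*)/2\ge R(p)(1-c^*)/2$.

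Otherwise there are 1-neighbors $x,x'$ with $f(x)\ne f(x')$. Every hypothesis except possibly one, $h_0$, has the same unique action at both states. It therefore rejects $f$ at one of them. Hence $R(p)\le1-p(h_0)\le2D$. ∎

### A.3 Proof of Theorem 1

The class has $Ndn+N(N-1)\le Nd^24^L+N^2$ hypotheses. We proceed in four steps.

**Step 1: the teaching dimension.** Only members of $Z_j$ ever reject $a_j$. For $i\ge1$, only members of $U_i$ ever reject $b_i$. A set that misses some $Z_j$ or some $U_i$ is therefore compatible, through a constant policy.

Let $f$ be any policy. Suppose that it plays some $a_j$ at a dial state, or some $b_i$ with $i\ge1$ outside room $i$. Then that single state eliminates a whole group. Assume from now on that neither happens.

For each $i$ and $l$, let $\sigma^i_l$ be the least $y$ with $f(\mathrm{dial}(i,l,y))=b_i$, or $n$ if there is none. The dial states with $y\in\{\sigma^i_l-1,\sigma^i_l\}\cap[n-1]$ eliminate every $u(i,l,v)$ with $v\ne\sigma^i_l$.

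If $f$ plays $b_0$ or $b_i$ at $\mathrm{door}(i,\sigma^i)$ for some $i$, this door and at most $2d$ dial states eliminate $U_i$. Otherwise $f$ plays one of $a_1,\dots,a_{N-1}$ at each of these $N$ doors. Two of the doors then receive the same $a_j$, and together they eliminate $Z_j$. Hence $\tau(\mathcal H)\le2d+1$.

**Step 2: the experts.** For each room $i$, draw *secrets* $\sigma^i\in[n]^d$ and $l_i\in[d]$, all uniformly and independently. Given labels $\varphi:[N]\to[N-1]$, define
$$f(\mathrm{dial}(i,l,y))=\begin{cases}b_i&\text{if }\sigma^i_l\le y,\\ b_0&\text{otherwise,}\end{cases}\qquad f(\mathrm{door}(i,\sigma))=\begin{cases}a_{\varphi(i)}&\text{if }\sigma_{l_i}=\sigma^i_{l_i},\\ b_i&\text{otherwise.}\end{cases}$$
The table shows that $f$ is optimal for $u_i:=u(i,l_i,\sigma^i_{l_i})$, for every $i$. It is also optimal for $z(i,j)$ whenever $i$ is the only room with label $j$.

A query to $\mathrm{door}(i,\sigma)$ with $\sigma_{l_i}=\sigma^i_{l_i}$ is said to *open* room $i$. Only such queries depend on $\varphi(i)$.

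**Step 3: some room is likely to stay closed.** Fix a learner that makes at most $t\le NdL/32$ queries, and regard it as a deterministic function of a random seed. Define a *virtual run* with the answers above, except that labels are assigned as rooms are opened. The first $N-1$ opened rooms receive the labels in an independent, uniformly random order $\omega$. If the last room is opened too, it receives label 1.

Let $q=dL/4$ and fix a room $i$. The *sealed run* uses the same seed, secrets and $\omega$, but answers $b_i$ at every door of room $i$ and never assigns that room a label. The two runs make the same queries up to and including the first one that opens room $i$. The sealed run does not depend on $l_i$.

Consider the first $\lfloor q\rfloor$ queries to room $i$ in the sealed run, or all of them if there are fewer. Call $l\in[d]$ *heavy* if at least $L$ of these queries have the form $\mathrm{dial}(i,l,\cdot)$. Call $l$ *hit* if one of them is a door with $\sigma_l=\sigma^i_l$. At most $q/L=d/4$ indices are heavy.

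Fix $l$, and condition on everything except $\sigma^i_l$. The sealed run depends on $\sigma^i_l$ only through the two-valued answers at the states $\mathrm{dial}(i,l,\cdot)$. Stop the run just before its $L$-th such query, or after $\lfloor q\rfloor$ queries to room $i$, whichever comes first. There are at most $2^{L-1}$ possible stopped runs, and each contains at most $q$ doors of room $i$.

If $l$ is hit and not heavy, then $\sigma^i_l$ is the $l$-th coordinate of one of those doors. Therefore
$$\mathbb P[l\text{ is hit and not heavy}]\le\frac{q\,2^{L-1}}n=\frac L{8\cdot2^L}\le\frac1{16}.$$
Since $l_i$ is uniform and independent of the sealed run and of $\sigma^i$, it is hit with probability at most $1/4+1/16$.

If the virtual run opens room $i$, then either $l_i$ is hit or the virtual run queries room $i$ more than $q$ times. The latter happens for at most $t/q\le N/8$ rooms. The expected number of opened rooms is thus at most $7N/16$. We now fix a room $i$ that the virtual run opens with probability less than $1/2$.

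**Step 4: placing the shared label in that room.** Draw $\varphi$ independently of the seed and the secrets. On $[N]\setminus\{i\}$ it is a uniformly random bijection onto $[N-1]$, and $\varphi(i)=j$ is uniform and independent. Run the learner against the resulting policy $f$.

Until room $i$ is opened, each newly opened room shows a label that is uniform among those not yet seen, given the seed, the secrets and the past. The same rule governs the virtual run. Hence the event $E$ that room $i$ is never opened has probability at least $1/2$.

Neither $E$ nor the output on $E$ depends on $j$. For $x^*=\mathrm{door}(i,\sigma^i)$ we obtain
$$\mathbb P[\hat\pi(x^*)\ne a_j]\ge\frac12\Big(1-\frac1{N-1}\Big)\ge\frac14 .$$
Fix secrets and labels for which this probability, taken over the seed alone, is at least $1/4$. This fixes $f$, $x^*$ and $j$.

At $x^*$, every action other than $a_j$ is rejected by a hypothesis for which $f$ is optimal:

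- $b_0$ and $b_i$ are rejected by $u_i$;
- $b_{i'}$ is rejected by $u_{i'}$, for $i'\notin\{0,i\}$;
- $a_{j'}$ with $j'\ne j$ is rejected by $z(i',j')$, where $i'\ne i$ is the only room with label $j'$.

This list involves $2N-2$ hypotheses. One of them rejects $\hat\pi(x^*)$ with probability at least $1/(8N-8)$, and we take it as $h^*$.

Finally, a learner that never errs must output $a_j$ at $x^*$ against every $f$ of this form. Truncate it after $\lfloor NdL/32\rfloor$ queries and apply the argument above. For some $f$, the truncation takes effect with probability at least $1/4$. The expected number of queries against that $f$ is at least $NdL/128$. ∎

### A.4 Proof of Lemma 3

If $K=1/\kappa$, take $\xi\equiv1$. The left side is then at least $\kappa-\beta=\kappa(1-\beta K)$.

Now let $K=k$. By the minimax theorem, it suffices to show that every distribution $q$ on $\mathcal A$ satisfies
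$$G:=\sum_hp(h)\big(q(\mathcal A\setminus\mathcal A_h(x))-\beta\big)_+\ \ge\ \frac{\kappa(1-\beta k)}2 .$$
For every $B\subseteq\mathcal A$ we have $(q(B)-\beta)_+\ge\sum_{a\in B}(q(a)-\beta)_+$. Each action is rejected by mass at least $\kappa$, so
$$G\ge\kappa\sum_a(q(a)-\beta)_+ .\tag{2}$$
If $k=|\mathcal A|$, this is at least $\kappa(1-\beta k)$.

Otherwise every optimal set has at most $k-1$ elements. Let $M=\max_hq(\mathcal A_h(x))$. Restricting (2) to a maximizing set gives $G\ge\kappa(M-(k-1)\beta)$. The definition of $G$ gives $G\ge(1-M-\beta)_+\ge\kappa(1-M-\beta)$. The average of these two bounds is the claim. ∎

### A.5 Proof of Theorem 2

The risk $R$ is a minimum of linear functions, so $\mathcal P$ is convex and compact. Since $p_t\in\mathcal P$, the queried state has $D(p_t,x)\ge\rho/s=\kappa$, and Lemma 3 applies. Moreover $g_t\ge1-\eta>0$. As $1-\beta K=(1-\theta)/2$, every answer gives
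$$\sum_hp_t(h)g_t(h)\le1-\eta\,\frac{\kappa(1-\theta)}4=1-\lambda .\tag{3}$$

**The target survives.** Condition on the past. Let $\epsilon\le\alpha$ be the probability that $h^*$ rejects the next answer. Put $u=\eta\xi_{h^*}$ and $y=1+u\beta$. Then
$$\mathbb E\Big[\frac1{g_t(h^*)}\Big]=\frac\epsilon{y-u}+\frac{1-\epsilon}y=\frac{y-u+\epsilon u}{y(y-u)} .$$
This is at most 1 if $\epsilon\le\beta(y-u)$, and that condition holds because
$$\beta(y-u)\ge\beta(1-\eta)=\frac{(1+\theta)^2}{4K}\ge\frac\theta K=\alpha .$$
Thus $1/w_t(h^*)$ is a nonnegative supermartingale that starts at 1. Markov's inequality gives $\mathbb P[h^*\notin V]\le\delta/2$. If $\alpha=0$, then $g_t(h^*)\ge1$ at every step, and $h^*\in V$ with probability one.

**The surviving set has small risk.** We claim that no $p\in\mathcal P$ is supported on $V$. This is trivial if $\mathcal P$ is empty.

Otherwise write $\mathrm{KL}(p\|w)=\sum_hp(h)\ln(p(h)/w(h))$ and $F_t=\mathrm{KL}(p_t\|w_t)$, defining $p_T$ by the same projection. We use the Pythagorean inequality of Csiszár (1975): if $p_t$ minimizes $\mathrm{KL}(\cdot\|w_t)$ over a convex set, then every $p$ in that set satisfies
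$$\mathrm{KL}(p\|w_t)\ge\mathrm{KL}(p\|p_t)+\mathrm{KL}(p_t\|w_t).$$
Normalizing $w_t$ shifts both sides equally, so the inequality applies to our weights. Together with the log-sum inequality and (3), it gives, for all $p\in\mathcal P$,
$$\mathrm{KL}(p\|w_{t+1})\ge F_t+\mathrm{KL}(p\|p_tg_t)\ge F_t-\ln\sum_hp_t(h)g_t(h)\ge F_t+\lambda .$$
Since $F_0\ge-\ln m$, we get $F_T\ge\lambda T-\ln m>\ln(2/\delta)$. A distribution $p$ supported on $V$ has
$$\mathrm{KL}(p\|w_T)\le\sum_hp(h)\ln\frac1{w_T(h)}\le\ln\frac2\delta ,$$
so it is not in $\mathcal P$. This proves the claim.

**The output.** Suppose that $\rho=1/k$. If $V$ were incompatible, it would have an incompatible subset of size at most $k$. The uniform distribution on that subset has risk at least $1/k$, contrary to the claim. So $V$ is compatible, and $\hat\pi$ is optimal for all of $V$.

Suppose instead that $\rho=\delta/2$. By the minimax theorem, the value in step 4 equals the largest risk of a distribution on $V$, which is below $\delta/2$.

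In both cases the total failure probability is at most $\delta$. It is zero if $\alpha=0$ and $\delta\le2/k$. The query bound follows from $1/\kappa=s\min\{k,2/\delta\}$. ∎

### A.6 Proof of Theorem 3

**Upper bounds.** Apply Theorem 2 with $s=\tau$, as Lemma 2(a) permits. This gives part 2 directly. It gives part 1 for $\delta\ge1/k$, since then $\log(1/\delta)\le\log m$. For $\delta<1/k$ in part 1, run the algorithm with confidence parameter $1/k$, for which it never errs. In part 3, the condition $\delta\ge4\tau\alpha$ implies $\alpha K\le1/2$ and $1/\delta\le k\le m$.

All the classes below have at most $k$ actions. The last assertion of the theorem therefore follows from Lemma 1.

**The bound $\Omega(\tau\min\{k,1/\delta\}\log m)$.** We use noise-free experts, so this bound holds for every $\alpha$. Let
$$N=\min\Big\{\Big\lfloor\frac k2\Big\rfloor,\Big\lfloor\frac1{8\delta}\Big\rfloor\Big\},\qquad d=\Big\lfloor\frac{\tau-1}2\Big\rfloor\ge1,\qquad L=\Big\lfloor\frac{\log_2m}6\Big\rfloor\ge1 .$$
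Suppose that $N\ge3$. The class $\mathcal H(N,d,L)$ has at most $k\tau^2m^{1/3}/8+k^2/4\le m$ hypotheses. Since $1/(8N)\ge\delta$, Theorem 1 gives $T^*>NdL/32$, which has the required order.

If $N\le2$, then $\min\{k,1/\delta\}<24$, and it suffices to prove $T^*=\Omega(dL)$. Take actions $\{0,1\}$, states $(l,y)\in[d]\times[4^L-1]$ and hypotheses $(l,v)\in[d]\times[4^L]$. Hypothesis $(l,v)$ accepts only $\mathbb I[v\le y]$ at $(l,y)$, and accepts both actions at states with a different first coordinate. There are at most $m$ hypotheses. As in Step 1 of A.3, $2d$ states leave at most one hypothesis for each $l$, and such a set is compatible.

Draw $\sigma\in[4^L]^d$ and $l^*\in[d]$ uniformly and independently. Let the target be $(l^*,\sigma_{l^*})$, and let the expert answer $\mathbb I[\sigma_l\le y]$ at $(l,y)$. Consider a learner with at most $dL/4$ queries. Its run is independent of $l^*$, so it makes $L$ or more queries with first coordinate $l^*$ with probability at most $1/4$.

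Given everything except $\sigma_{l^*}$, there are at most $2^{L-1}$ runs with fewer such queries. The output of each is optimal for at most one value of $\sigma_{l^*}$. The success probability is therefore at most $1/4+2^{L-1}/4^L\le1/2$. Hence $T^*>dL/4$.

**The term $\log(1/\delta)$ in part 2.** Only the case $\delta<1/k$ remains. Take $\tau$ states and $k$ actions. For each pair $(x,a)$, include the hypothesis that rejects $a$ at $x$ and rejects nothing else. The extended teaching dimension is at most $|\mathcal X|=\tau$.

Run a learner with budget $t$ and error at most $\delta$ against a reference expert that always answers uniformly. Expectations below refer to this run. Let $n_x$ count the queries to $x$, and let $n_{x,a}$ count those answered by $a$. Fix $x$ with $\mathbb En_x\le t/\tau$.

Since $1+(e-1)/k\le e^{2/k}$, each process $\exp(n_{x,a}-2n_x/k)$ is a supermartingale. Summing over $a$ and using Jensen's inequality gives
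$$\mathbb E\max_an_{x,a}\le\frac{2t}{\tau k}+\ln k .$$

For the target $(x,a)$, alter the reference expert at $x$ so that it plays $a$ with probability $\theta/k$ and the other actions with equal probabilities. This expert has noise level $\alpha$. The likelihood ratio of any transcript, relative to the reference, is at least $\theta^{n_{x,a}}$. The learner errs whenever $\hat\pi(x)=a$. Summing over $a$ and using Jensen's inequality again,
$$k\delta\ \ge\ \mathbb E\,\theta^{\max_an_{x,a}}\ \ge\ \theta^{\,2t/(\tau k)+\ln k}.$$
Hence
$$\tau k\ln\frac1\delta\le\tau k\ln k+(2T^*+\tau k\ln k)\ln\frac1\theta .$$
We already know that $T^*=\Omega(\tau k\log m)$, and $m\ge k$. The right side is therefore $O(T^*)$ for fixed $\theta$, which proves part 2.

**Impossibility in part 3.** Let $k_0=\lceil1/\alpha\rceil$, so that $2\le k_0\le k$. Let $k_1$ be the least power of two with $k_1\ge k_0$. Then $k_1\le2(k_0-1)<2/\alpha$. Let $Q$ be the least power of two with $Q\ge\max\{k_0,\tau\}$, and fix a map $\psi:\mathbb F_Q\to[k_1]$ with fibers of equal size.

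The states are $\tau$ elements of $\mathbb F_Q$, and the actions are $[k_0]$. Each pair $(y,y')\in\mathbb F_Q^2$ defines a hypothesis. At $x$ it rejects $\psi(yx+y')$ if this is an action, and it rejects nothing else. There are at most $Q^2\le m$ hypotheses, and the extended teaching dimension is at most $\tau$.

The expert that answers uniformly has noise level $1/k_0\le\alpha$ for every target. Against it, the output is independent of a uniformly drawn pair $(y,y')$. For a fixed output, let $Y$ be the number of states at which the target rejects it. Then $Y$ is a sum of pairwise independent indicators, with mean $\mu=\tau/k_1>\tau\alpha/2$. Whatever the number of queries,
$$\mathbb P[Y\ge1]\ge\frac{\mu^2}{\mathbb EY^2}\ge\frac\mu{1+\mu}>\frac{\tau\alpha}{2+\tau\alpha}.\qquad∎$$

### A.7 Proof of Theorem 4

(a) Fix a prior with full support, and let $p$ denote the current exact posterior. The learner repeats the following step.

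- If some $x$ has $D(p,x)\ge1/(2\tau)$, it queries $x$.
- Otherwise it lets $f(x)$ attain $D(p,x)$ in each state, and chooses $S$ with $|S|\le\tau$ and $V(f,S)$ compatible. It queries each $x\in S$ until the answer $f(x)$ appears, and abandons the attempt after $2\tau k$ queries in total. If all these answers appear, it returns a policy optimal for all of $V(f,S)$.

A successful attempt proves that $h^*\in V(f,S)$, so the learner never errs.

After a query of the first kind, the new posterior is supported on a set of $p$-mass at most $1-1/(2\tau)$. Its divergence from $p$ is then at least $1/(2\tau)$. The expected divergence equals the expected decrease in entropy. Entropy starts at most at $\ln m$ and never increases in expectation. So the expected number of these queries is at most $2\tau\ln m$.

At the start of an attempt, a union bound gives $p(V(f,S))\ge1/2$. If $h^*\in V(f,S)$, each wanted answer has probability at least $1/k$ per query. By Markov's inequality, the attempt then succeeds with probability at least $1/2$. There are thus at most four attempts in expectation. The expected cost under the prior is at most $B=2\tau\ln m+8\tau k$.

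It remains to remove the prior. Consider the vectors of finite expected costs, indexed by the target, of learners that never err. They form a convex set. If none had all entries below $B+1$, a separating hyperplane would give a prior under which each of them has cost at least $B+1$. Mix this prior with a small weight $\zeta>0$ on the uniform prior. The learner constructed for the mixture costs at most $B/(1-\zeta)<B+1$ under the original prior, a contradiction.

(b) Take $(\tau-1)k+1$ states and $k$ actions. For each action $a$ and each set $S$ of $\tau-1$ states, include the hypothesis $(S,a)$ that rejects $a$ outside $S$ and rejects nothing else. There are at most $k(e(k+1))^{\tau-1}$ hypotheses.

Every policy uses some action $a$ in at least $\tau$ states. Any $\tau$ of those states eliminate all hypotheses $(S,a)$, and the constant policy $a$ is optimal for the rest. Hence $\tau(\mathcal H)\le\tau$.

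Suppose that a learner stops before it has seen any action $\tau$ times. Its output uses some $a$ in at least $\tau$ states. Choose $S$ of size $\tau-1$ containing every state where $a$ was seen. The target $(S,a)$ produces this transcript with positive probability, and the output is not optimal for it. A learner that never errs must therefore see some action $\tau$ times.

Under any target, each answer equals a given action with conditional probability at most $1/(k-1)$. The probability of seeing some action $\tau$ times within $t$ queries is thus at most
$$k\binom t\tau(k-1)^{-\tau}\le k\Big(\frac{et}{\tau(k-1)}\Big)^\tau .$$
This is at most $1/2$ for $t\le t_0=\tau(k-1)(2k)^{-1/\tau}/e$. The expected number of queries is therefore at least $t_0/2$. ∎

## References

- S. Aaronson, S. Ben-David and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.
- J. Balcázar, J. Castro, D. Guijarro, J. Köbler and W. Lindner. A general dimension for query learning. *J. Comput. Syst. Sci.*, 2007.
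- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- A. Guillory and J. Bilmes. Interactive submodular set cover. arXiv:1002.3345, 2010.
- S. Hanneke. The cost complexity of interactive learning. Manuscript, 2006.
- S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- S. Javdani, Y. Chen, A. Karbasi, A. Krause, J. A. Bagnell and S. Srinivasa. Near optimal Bayesian active learning for decision making. *AISTATS*, 2014.
- N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- M. Lopes, F. S. Melo and L. Montesano. Active learning for reward estimation in inverse reinforcement learning. *ECML/PKDD*, 2009.
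- L. Lovász, M. Naor, I. Newman and A. Wigderson. Search problems in the decision tree model. *SIAM J. Discrete Math.*, 1995.
- F. S. Melo and M. Lopes. Multi-class generalized binary search for active inverse reinforcement learning. arXiv:1301.5488, 2013.
- M. Moshkov. On conditional tests. *Dokl. Akad. Nauk SSSR*, 1982.
- S. Mussmann and P. Liang. Generalized binary search for split-neighborly problems. arXiv:1802.09751, 2018.
- M. Naghshvar, T. Javidi and K. Chaudhuri. Noisy Bayesian active learning. arXiv:1312.2315, 2013.
- A. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- R. Nowak. The geometry of generalized binary search. *IEEE Trans. Inf. Theory*, 2011.
- A. F. Pour, F. Mansouri and S. Ben-David. Learning with multiple correct answers: regret bounds under different feedback models. arXiv:2602.09402, 2026.
- V. Raman, U. Subedi and A. Tewari. Online learning with set-valued feedback. *COLT*, 2024.
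- G. Shafer. Testing by betting: a strategy for statistical and scientific communication. *J. R. Stat. Soc. A*, 2021.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NIPS*, 2007.
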